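\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Regression Discontinuity Design with Many Groups for Extrapolation under an Unknown Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression discontinuity (RD) design identifies the causal effect only at the threshold, and existing methods of extrapolation rest on a model that the researcher must specify. We show that the model need not be specified when there are many groups with different thresholds. Groups may choose their thresholds in response to their own unobserved effect curves, subject only to overlap. Suppose that the regression functions have smoothness $s$, and that a researcher who was told the true model could extrapolate from $m$ units of one group with error $O(m^{-1/(2s+1)})$. Then each group's effect away from its threshold is identified without knowledge of the model. A single estimator is consistent under all such models, linear or nonlinear, of finite or infinite dimension. The exponent is exact: identification can fail for every smaller one. When the informed researcher has a linear estimator with a larger exponent and the densities of the running variable are known, we attain that researcher's rate with polynomially many groups. Two units per group then suffice to learn the population effect curve and the optimal common threshold.

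\medskip
\noindent{\it Keywords:} Regression discontinuity design; Multiple thresholds; Extrapolation; Nonignorable selection; Nonparametric identification
\end{abstract}

\section{Introduction}
The regression discontinuity (RD) design of Thistlethwaite and Campbell (1960) compares units whose running variable falls just above a threshold with units just below it. Continuity of the regression functions identifies the causal effect at the threshold (Hahn et al., 2001). A decision to move the threshold, however, depends on the effect at other points.

Toda, Wakano and Hoshino (2019) point out that one program is often run with different thresholds in different regions or firms. For two such groups they estimate the effect curve between the thresholds and the most cost-effective threshold, assuming that group membership is ignorable given covariates. They raise the general question of what must be assumed for this purpose, and they note that a known parametric form would also do.

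The literature answers with a list of sufficient models. With several thresholds, Bertanha (2020) assumes that all groups share one effect curve, and Cattaneo et al.\ (2021) assume that the untreated regression functions are parallel. Other methods use conditional independence (Angrist and Rokkanen, 2015), Taylor expansion (Dong and Lewbel, 2015; Hsu et al., 2026) or comonotonicity (Deaner and Kwon, 2025). Weaker restrictions yield bounds (Zhang et al., 2022; Sun, 2023; Okamoto and Ozaki, 2025). In each case the researcher has to know which restriction is true.

We ask when it is enough that \emph{some} model is true. We assume that a group of any type may have any threshold, with unknown probabilities that can depend on its potential outcomes. As a benchmark, consider a researcher who is told the population distribution of the groups' regression functions, which have H\"older smoothness $s\ge1$. Suppose that this researcher can extrapolate from $m$ units of one group with error $O(m^{-\beta/(2s+1)})$. The ordinary RD estimate at the threshold has $\beta=s$. For a researcher who is told nothing, we prove the following.
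\begin{enumerate}
\item If $\beta\ge1$, each group's effect is identified, and one estimator is consistent under all such models (Theorems 1 and 2).
\item For every $\beta<1$, even the population average effect can be unidentified (Theorem 4).
\item If $\beta>1$ is attained by a linear estimator and the densities of the running variable are known, a ridge-type estimator attains the benchmark rate with polynomially many groups. It also reports an error bound that is valid whether or not any model holds (Theorem 3).
\end{enumerate}
The condition $\beta\ge1$ covers ignorability, a common effect curve and parallel curves. It also covers populations in which the untreated curves are arbitrary and the effect curves come from an unknown nonlinear family.

The closest work in spirit concerns panel data. Deaner et al.\ (2025) and Athey and Imbens (2025) allow an unknown nonlinear factor structure under a latent overlap condition, and they find comparable units from untreated outcomes. In our problem the untreated outcomes may carry no information on the effect, which has to be passed from each threshold to the next. For partially observed curves, Kneip and Liebl (2020) iterate linear reconstructions across fragments that are missing completely at random. Liebl and Rameseder (2019) handle a particular informative pattern by integrating a derivative. The device of anchoring one predictor and making neighboring predictors agree is borrowed from temporal-difference learning and consistency models (Sutton, 1988; Song et al., 2023). To our knowledge, the identification theorem and its critical exponent are new.

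Section 2 sets up the design and proves identification. Section 3 defines two estimators, and Section 4 gives their asymptotic properties. Section 5 treats optimal thresholds. Section 6 shows that the critical exponent is exact, and Section 7 discusses limitations.

\section{Model}
\subsection{Regression discontinuity design with many groups}
Groups are drawn independently from a population. A group has a threshold $C\in[0,1]$ and $m$ units, which are i.i.d.\ given the group. Unit $i$ has a running variable $X_i\in\X=[-1,2]$ and potential outcomes $Y_{0i},Y_{1i}$. The design is sharp, so we observe $Y_i=Y_{1i}$ if $X_i>C$ and $Y_i=Y_{0i}$ otherwise. The choice of intervals only ensures that there are data on both sides of every threshold.

Write $E_*$ for expectation given the group and $f$ for the group's density of $X$. Let
\[
g_d(x)=E_*[Y_d\mid X=x]\quad(d=0,1),\qquad \tau=g_1-g_0 .
\]
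These functions vary across groups and are therefore random. We may also observe covariate information $W$ on each group, with values in a Polish space. We call $G=(g_0,g_1,W)$ the \emph{type} of the group and denote its distribution by $P$. Under a threshold $c$, the regression function of the observed outcome would be
\[
\mu_c(x)=g_0(x)1(x\le c)+g_1(x)1(x>c).
\]
A large group reveals $O=(C,W,\mu_C)$, and in particular the jump $\tau(C)$. We fix $u\in[0,1]$, and our target is the group's own effect $t=\tau(u)$.

Let $\ell=\lceil s\rceil-1$ and
\[
\|g\|_s=\max_{i\le\ell}\|g^{(i)}\|_\infty+\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{s-\ell}},\qquad N=1+\|g_0\|_s+\|g_1\|_s .
\]
Norms and inner products of functions without a subscript are those of $L^2(\X)$.

\begin{assumption}(Smoothness)
For some $s\ge1$ and $B<\infty$, we have $EN^4\le B$, $1/B\le f\le B$ and ${\rm Var}_*(Y\mid X)\le B$.
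\end{assumption}

\begin{assumption}(Overlap)
For some $\kappa>0$, the conditional density of $C$ given $G$ satisfies $\kappa\le p(c\mid G)\le1/\kappa$ on $[0,1]$.
\end{assumption}

Assumption 2 says that the threshold cannot be predicted too sharply from the potential outcome curves. The function $p$ is unknown and $\kappa$ may be arbitrarily small, so strong selection on gains is allowed. For example, each group may choose $C$ to equate $\tau(C)$ to its own unobserved cost. Overlap then holds if $\tau'$, and the conditional density of the cost on $[\tau(0),\tau(1)]$ given $G$, lie between positive constants.

The letter $A$ denotes a constant that may change from line to line. It depends only on the constants in the assumptions in force.

\subsection{Extrapolation when the model is known}
Consider the following thought experiment for a threshold $c$. A type $G$ is drawn from $P$. A researcher who knows $P$ sees $W$ and $m$ independent pairs $(X_i,Y_i)$, where $X_i$ is uniform on $\X$ and $Y_i$ is $\mu_c(X_i)$ plus a standard normal error. Let
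\[
r(m)^2=\sup_{c\in[0,1]}E\big(t-E[t\mid W,(X_i,Y_i)_{i\le m}]\big)^2 .
\]
This number is a property of $P$. The actual data need not be uniform or normal.

\begin{assumption}(Extrapolability with exponent $\beta$)
For some $L$ and all $m\ge0$, $r(m)\le L(1+m)^{-\beta/(2s+1)}$.
\end{assumption}

The linear analogue of $r^2$ is
\[
\rho(\lambda)=\sup_{c\in[0,1]}\ \min_{b\in\mathbb R,\ \psi\in L^2(\X)}\Big\{E\big(t-b-\ip{\psi}{\mu_c}\big)^2+\lambda\big(b^2+\|\psi\|^2\big)\Big\}.
\]

\begin{assumption}(Linear extrapolability with exponent $\beta$)
For some $L$ and all $0<\lambda\le1$, $\rho(\lambda)\le L\lambda^{2\beta/(2s+1)}$.
\end{assumption}

The estimator $b+3m^{-1}\sum_i\psi(X_i)Y_i$ shows that $r(m)^2\le A\rho(1/m)$, so Assumption 4 implies Assumption 3. Here are four cases of Assumption 3.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Let $W$ be the group's distribution of unit-level covariates given $X=u$. Under the ignorability assumption of Toda et al.\ (2019), $t$ is a function of $W$, so $r=0$. The same holds for a common effect curve.
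\item Suppose that the curves $g_0$ of any two groups differ by a constant. For thresholds in $[0,u]$, the assumption holds with $\beta=s$. Our results may be applied to the groups with such thresholds.
\item Suppose that $(g_0,g_1)$ lies in a parametric family in which $t$ is estimable with mean squared error $O(1/m)$, uniformly in $c$. Then $\beta=s+1/2$.
\item Let $g_0$ be arbitrary. Suppose that $\tau$ lies in a family on which $\tau(u)$ is a Lipschitz function of $(\tau(c),\dots,\tau^{(q-1)}(c))$, uniformly in $c$, where $q\le s$. Kernel estimates of these $q$ jumps give $\beta=s-q+1\ge1$. For $q=1$, the condition says that the gap between two groups' effects at $u$ is at most a constant times their gap at any other point.
\end{enumerate}
In what follows the researcher knows neither the family nor which case applies.

\subsection{Identification}
The informed researcher's estimator depends on $P$, which is a distribution of complete pairs of curves. No group reveals a complete pair. Moreover, two groups receive opposite treatments on the whole interval between their thresholds, and they are selected in different unknown ways. Nevertheless the following holds.

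\begin{thm}
Suppose that Assumptions 1--3 hold with $\beta=1$. Then there is a Borel function $T$ such that $\tau(u)=T(O)$ almost surely. The same equality, with the same $T$, holds in every population that generates the same distribution of $O$ and satisfies Assumptions 1 and 2 with any constants.
\end{thm}

The competing population need not satisfy Assumption 3. The exponent has a simple origin. A sample of $m$ units cannot resolve a window of width $h=m^{-1/(2s+1)}$, so the informed researcher loses little by discarding such a window around the threshold. Rules for neighboring thresholds can then be compared on the same groups. It takes $1/h$ comparisons to cross $[0,1]$, and each costs about $r(m)$. When $\beta=1$ the total is only bounded, and a convexity argument makes it vanish.

Let $J\ge2$, $h=1/J$ and $x_j=jh$. Partition $[0,1]$ into cells $I_j$ with endpoints $x_{j-1}$ and $x_j$, and let $j(c)$ be the index of the cell that contains $c$. Put
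\[
U_j=\big(W,\ g_0|_{[-1,\,x_j-h]},\ g_1|_{[x_j+h,\,2]}\big),\qquad j=0,\dots,J.
\]
A \emph{chain} is a sequence $F=(F_0,\dots,F_J)$ in which $F_j$ is a Borel function of $U_j$. If $C\in I_j$, both $U_{j-1}$ and $U_j$ can be read off from $O$. Hence the \emph{defect}
\begin{equation}\label{eq:defect}
\Delta(F)=\frac1hE\big|F_{j(C)}-F_{j(C)-1}\big|+\frac1hE\big[1(C\in I_{j(u)})\,|F_{j(u)}-\tau(C)|\big]+h
\end{equation}
depends only on the distribution of $O$. We use overlap in the form
\begin{equation}\label{eq:overlap}
\kappa\,E\phi(G)\le h^{-1}E[1(C\in I_j)\phi(G)]\le\kappa^{-1}E\phi(G)\qquad\text{for all }\phi\ge0 .
\end{equation}

\begin{lem}
Under Assumptions 1 and 2, every chain satisfies $E|F_{j(C)}-t|\le A\Delta(F)$.
\end{lem}
\begin{proof}
We have
\[
|F_{j(C)}-t|\le\sum_{j=1}^J|F_j-F_{j-1}|+|F_{j(u)}-t|,
\]
and each term on the right is a function of $G$ alone. Apply (\ref{eq:overlap}) with the cell $I_j$ to the $j$th term and with $I_{j(u)}$ to the last. Finally, $|\tau(C)-t|\le Nh$ when $C\in I_{j(u)}$.
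\end{proof}

\begin{lem}
Under Assumptions 1 and 3 with $\beta=1$, $\|t-E[t\mid U_j]\|_{L^{4/3}(P)}\le Ah$ for all $J$ and $j$.
\end{lem}
\begin{proof}
Let $G$ and $G'$ be conditionally i.i.d.\ given $U_j$, and mark the quantities of $G'$ by primes. By Jensen's inequality it suffices to bound $E|t-t'|^{4/3}$.

The two types share $W$, and $\mu_{x_j}=\mu'_{x_j}$ outside $[x_j-h,x_j+h]$. Expanding $g_0-g_0'$ at $x_j-h$ and $g_1-g_1'$ at $x_j+h$ gives $|\mu_{x_j}-\mu'_{x_j}|\le(N+N')h^s$ inside this window. In the thought experiment with threshold $x_j$ and $m$ units, the Kullback--Leibler divergence between the two types is therefore at most $m(N+N')^2h^{2s+1}/3$.

For $i\ge1$ let $\mathcal E_i=\{2^{i-1}<N+N'\le2^i\}$ and $m_i=\lfloor4^{-i}h^{-(2s+1)}\rfloor$. Let $R_i(G)$ be the mean squared error, given $G$, of the informed researcher's estimator with $m_i$ units. On $\mathcal E_i$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $(z-t)^2+(z-t')^2\ge(t-t')^2/2$ for every $z$, it follows that $(t-t')^2\le4\{R_i(G)+R_i(G')\}$ on $\mathcal E_i$. As $s\ge1$,
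\[
E[(t-t')^21_{\mathcal E_i}]\le8r(m_i)^2\le A\,2^{4i/3}h^2 .
\]
Also $\Pr(\mathcal E_i)\le A2^{-4i}$. H\"older's inequality now gives
\[
E|t-t'|^{4/3}\le A\sum_{i\ge1}(2^{4i/3}h^2)^{2/3}(2^{-4i})^{1/3}=Ah^{4/3}\sum_{i\ge1}2^{-4i/9}.\qedhere
\]
\end{proof}

\begin{lem}
Under the conditions of Theorem 1, the infimum of $\Delta(F)$ over all $J$ and all chains is zero.
\end{lem}
\begin{proof}
For $h=2^{-1},2^{-2},\dots$, let $c\mapsto\Phi_h(c,G)$ interpolate linearly the values $E[t\mid U_j]$ at the points $x_j$. By Lemma 2,
\[
\sup_c\|\Phi_h(c,\cdot)-t\|_{L^{4/3}(P)}\le Ah,\qquad\|\partial_c\Phi_h\|_{L^{4/3}(dc\times P)}\le A .
\]
For $\varphi\in C_c^\infty(0,1)$ and bounded $\phi(G)$,
\[
E\int\partial_c\Phi_h\,\varphi\phi\,dc=-E\int\Phi_h\,\varphi'\phi\,dc\ \longrightarrow\ -E[t\phi]\int\varphi'\,dc=0 .
\]
Such products span a dense subspace of $L^4(dc\times P)$, so $\partial_c\Phi_h\to0$ weakly in $L^{4/3}$. Fix $\eta>0$. By Mazur's lemma, some finite convex combination $\Phi$ of the functions $\Phi_h$ with $h\le\eta$ has $\|\partial_c\Phi\|_{L^{4/3}}\le\eta$.

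Let $h$ now be the finest mesh in this combination, and set $F_j=\Phi(x_j,G)$ on that grid. For a mesh $H\ge h$, the value $\Phi_H(x_j,G)$ involves only nodes $y$ with $|y-x_j|\le H-h$. The window $[y-H,y+H]$ of such a node contains $[x_j-h,x_j+h]$. Thus $F_j$ is a function of $U_j$, and $F$ is a chain. It satisfies $\sum_jE|F_j-F_{j-1}|\le\eta$ and $E|F_j-t|\le A\eta$. By (\ref{eq:overlap}), $\Delta(F)\le A\eta$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Choose chains $F^n$ with $\Delta(F^n)\le2^{-n}$, and let $T(O)=\limsup_nF^n_{j(C)}$. The defects are the same in every population with the given distribution of $O$. In each such population that satisfies Assumptions 1 and 2, Lemma 1 gives $\sum_nE|F^n_{j(C)}-\tau(u)|<\infty$. Hence $T(O)=\tau(u)$ almost surely.
\end{proof}

The last step used only the equality $\inf_F\Delta(F)=0$, which is a property of the observable distribution. Given smoothness and overlap, that distribution can therefore confirm that extrapolation is valid. Assumption 3 only guarantees that the confirmation will succeed.

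\section{Estimation}
Suppose that there are $2K$ groups. We fit a chain on a training sample of $K$ groups and apply it to the remaining evaluation sample. Exchanging the two samples gives an estimate for every group.

\subsection{An estimator for arbitrary models}
In each group, estimate $\mu_C$ by averages over bins of width of order $m^{-1/3}$. Take $C$ as a bin endpoint and use zero on empty bins. Estimate $\tau(C)$ by the jump of this estimate at $C$. Under Assumption 1, the expected $L^2$ error of the first estimate and the expected absolute error of the second are at most $Am^{-1/3}$.

Give the curves in $U_j$ the $L^2$ metric. A separable metric space carries a countable family of bounded Lipschitz functions that is dense in $L^1(Q)$ for every Borel probability $Q$. One can take rational combinations of Lipschitz approximations to the indicators of finite unions of balls from a countable base. Enumerate as $F^1,F^2,\dots$ all chains, for all $J$, whose rules belong to these families. Put
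\[
\Lambda(F)=J\big\{1+\max_j\sup|F_j|+\max_j{\rm Lip}(F_j)\big\},\qquad a=m^{-1/3}+K^{-1/2}.
\]
Let $n$ be the largest integer with $\sum_{i\le n}\Lambda(F^i)\le a^{-1/2}$, or $n=1$ if there is none. Let $\hat\Delta$ be the training-sample version of (\ref{eq:defect}), computed from the estimated curves and jumps. Let $\hat F$ minimize $\hat\Delta$ over $F^1,\dots,F^n$. For an evaluation group, $\hat\tau(u)$ is the rule $\hat F_{j(C)}$ applied to its $W$ and its estimated curve. This estimator uses none of $s,\beta,B,L,\kappa$.

\subsection{Chained ridge estimation}
With linear rules, the search reduces to a system of linear equations. Fix $J\ge2$ and $m\ge2$, and set
\[
\lambda=h^{2s+1},\qquad\lambda'=\max(\lambda,1/m),\qquad D=J\lceil J^{1/(2s)}\rceil .
\]
Then $D^{-2s}\le\lambda$ and $D\le2J^{3/2}$. Partition $\X$ into bins of length $1/D$. On each bin take an $L^2$-orthonormal basis of the polynomials of degree at most $\ell$. Split every group into two halves of $\lfloor m/2\rfloor$ units, and estimate $\mu_C$ from each half in one of two ways.
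\begin{enumerate}
\renewcommand{\labelenumi}{(\Roman{enumi})}
\item If $f$ is known, estimate the coefficient of a basis function $e$ by the average of $Y_ie(X_i)/f(X_i)$. This case arises when scores come from a register and outcomes from a survey.
\item If $f$ is unknown, require $D\le m/\log^2m$ and use least squares in each bin. Use zero instead if the bin's Gram matrix, averaged over the half-sample, has an eigenvalue below $1/(2B)$.
\end{enumerate}

In the Hilbert space $\Hs=\mathbb R\oplus L^2(\X)$, let $S=(1,\ \mu_C1_{\X\setminus I_{j(C)}})$. Let $\hat S^1,\hat S^2$ be the versions of $S$ built from the two estimates. Define $\hat M_j$ as the positive part of the symmetric operator
\[
\frac1{2Kh}\sum_{k:\,C_k\in I_j}\big(\hat S^1_k\otimes\hat S^2_k+\hat S^2_k\otimes\hat S^1_k\big),
\]
where $k$ runs over the training groups. Multiplying independent halves removes the sampling variance, as in the analysis of sparse functional data (Yao et al., 2005). We write $\|v\|_M^2=\ip{v}{Mv}$.

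Let $\Hs_j$ be the set of $v=(b,\psi)\in\Hs$ with $\psi=0$ on $[x_j-h,x_j+h]$. A vector $v_j\in\Hs_j$ defines the rule $F_j=b_j+\ip{\psi_j}{\mu_{x_j}}$, which is a function of $U_j$.

The chain is anchored by an ordinary RD contrast $v^\circ\in\Hs_{j(u)}$. With $x=x_{j(u)}$, this contrast fits polynomials of degree $\ell$ in $L^2$ on $[x+h,x+2h]$ and on $[x-2h,x-h]$, and subtracts the second from the first at $u$. By scaling and Taylor's theorem, its rule $F^\circ$ satisfies
\begin{equation}\label{eq:anchor}
|F^\circ-t|\le ANh^s,\qquad\|v^\circ\|^2\le A/h .
\end{equation}
Let $\hat v=(\hat v_0,\dots,\hat v_J)$ minimize
\begin{equation}\label{eq:Q}
\hat Q(v)=\sum_{j=1}^J\|v_j-v_{j-1}\|^2_{\hat M_j}+\lambda\sum_{j=0}^J\|v_j\|^2
\end{equation}
subject to $v_j\in\Hs_j$ and $v_{j(u)}=v^\circ$. Put $\hat\varepsilon^2=J\hat Q(\hat v)+h^{2s}$.

Let $\omega$ be a known group weight with $|\omega|\le B$. We estimate the population effect $\theta=E[\omega\tau(u)]$ by the average $\hat\theta$ of $\omega\ip{\hat v_{j(C)}}{\hat S^1}$ over the evaluation sample. The choice $\omega=f(u)$ gives, after division by $Ef(u)$, the effect at $X=u$ in the pooled population, which is the estimand of Toda et al.\ (2019).

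For a single group the rule $\hat v_j$ is too noisy, so we shrink it. Let $\tilde v_j$ minimize $\|v-\hat v_j\|^2_{\hat M_j}+\lambda'\|v\|^2$ over $v\in\Hs_j$. The estimate for an evaluation group is $\tilde\tau(u)=\ip{\tilde v_{j(C)}}{\hat S^1}$.

\subsection{Bandwidth selection}
In case (I), take $J=\lfloor K^{1/(4s+8)}\rfloor$. In case (II), take the largest $J$ not exceeding this value for which $D\le m/\log^2m$. We assume that the sample is large enough to give $J\ge2$. The resulting bandwidths are
\[
\text{(I)}\ \ h\asymp K^{-1/(4s+8)},\qquad\text{(II)}\ \ h\asymp K^{-1/(4s+8)}+(m^{-1}\log^2m)^{2s/(2s+1)} .
\]
Neither depends on the unknown exponent $\beta$.

\section{Asymptotic Properties}
A doubly robust estimator is consistent if one of two specified models is correct. Theorem 2 shows that $\hat\tau(u)$ is consistent if any model with $\beta\ge1$ is correct.

\begin{thm}
Under the conditions of Theorem 1, $E|\hat\tau(u)-\tau(u)|\to0$ as $K,m\to\infty$ at any relative rate.
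\end{thm}
\begin{proof}
For a fixed chain, the Lipschitz property and a variance bound give $E|\hat\Delta(F)-\Delta(F)|\le A\Lambda(F)a$. For small $a$ it follows that
\[
E\max_{i\le n}|\hat\Delta(F^i)-\Delta(F^i)|\le Aa^{1/2}.
\]
Applying $\hat F$ to the estimated rather than the true curve of an evaluation group also costs at most $Aa^{1/2}$ in expectation. Lemma 1, applied conditionally on the training sample, yields
\[
E|\hat\tau(u)-\tau(u)|\le A\min_{i\le n}\Delta(F^i)+Aa^{1/2}.
\]
For fixed $J$ the defect is continuous in the $L^1(P)$ norm of the rules, so $\inf_i\Delta(F^i)=0$ by Lemma 3. Since $a\to0$ and $n\to\infty$, the result follows.
\end{proof}

Theorem 3 gives finite-sample bounds for the chained ridge estimator.

\begin{thm}
Suppose that Assumptions 1 and 2 hold, in case (I) or (II). There is an event $\Omega$ for the training sample, not depending on $u$, with $\Pr(\Omega)\ge1-A/(Kh^{4s+7})$. On $\Omega$, conditionally on the training sample,
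\begin{align}
E(\hat\theta-\theta)^2&\le A\hat\varepsilon^2,\label{eq:pop}\\
E\{\tilde\tau(u)-\tau(u)\}^2&\le A\{\rho(\lambda')+\hat\varepsilon^2\},\label{eq:grp}\\
\hat\varepsilon^2&\le A\{h^{-2}\rho(\lambda)+h^{2s-1}\}.\label{eq:cert}
\end{align}
Suppose in addition that Assumption 4 holds with $1<\beta\le s+1/2$ and that $J$ is chosen as in Section 3.3. Then $\Pr(\Omega)\ge1-AK^{-1/(4s+8)}$, and on $\Omega$ the root mean squared errors are at most
\[
Ah^{\beta-1}\ \text{ for }\hat\theta,\qquad A\{m^{-\beta/(2s+1)}+h^{\beta-1}\}\ \text{ for }\tilde\tau(u).
\]
\end{thm}

The proof is in the Appendix. The theorem has three consequences.

First, with enough groups, ignorance of the model costs nothing in rate. In case (I), $\tilde\tau(u)$ attains the informed researcher's rate $m^{-\beta/(2s+1)}$ once $K\ge m^{4\beta/(\beta-1)}$. The same holds with unknown densities if $\beta>2s/(2s-1)$.

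Second, in case (I) the population effect is estimated at the rate $K^{-(\beta-1)/(4s+8)}$ even when $m=2$.

Third, (\ref{eq:pop}) uses no extrapolability assumption. Given $s$, $B$ and $\kappa$, the interval $\hat\theta\pm(A/\alpha)^{1/2}\hat\varepsilon$ has coverage at least $1-\alpha-A/(Kh^{4s+7})$ in every population satisfying Assumptions 1 and 2. By (\ref{eq:cert}), it shrinks whenever Assumption 4 holds with $\beta>1$.

The proof uses overlap only through (\ref{eq:overlap}). Thus (\ref{eq:pop})--(\ref{eq:cert}) also cover thresholds that take finitely many values, one in each cell.

\section{Estimation of an optimal threshold}
Following Toda et al.\ (2019), let $MC(x)$ be a known bounded cost of treating a unit with score $x$. Up to a constant, the net benefit of a threshold $c$ to a group is
\[
V(c)=\int_c^1\{\tau(x)-MC(x)\}f(x)\,dx .
\]
If Assumption 3 holds with $\beta=1$ for every $u$, then Theorem 1 and continuity identify the whole curve $\tau$ on $[0,1]$. Since a large group reveals $f$, each group's optimal threshold is identified, whether it lies above or below the threshold in use.

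In case (I), let $\hat c$ maximize the version $\hat V$ of $V$ in which $\tilde\tau$ replaces $\tau$. For a threshold common to all groups, let $\bar c$ maximize the estimate of $EV(c)$ in which $E[f(x)\tau(x)]$ is replaced by $\hat\theta$ and $Ef(x)$ by a sample mean.

\begin{cor}
In case (I), suppose that all the conditions of Theorem 3 hold for every $u$, with the same $L$ and $\beta$. On $\Omega$, the expected loss of net benefit is at most
\[
A\{m^{-\beta/(2s+1)}+K^{-(\beta-1)/(4s+8)}\}
\]
for $\hat c$, relative to the group's own optimal threshold. It is at most $AK^{-(\beta-1)/(4s+8)}$ for $\bar c$, relative to the best common threshold.
\end{cor}
\begin{proof}
For any $c$,
\[
V(c)-V(\hat c)\le(V-\hat V)(c)-(V-\hat V)(\hat c)\le B\int_0^1|\tilde\tau(x)-\tau(x)|\,dx .
\]
Since $\Omega$ does not depend on $u$, the bound of Theorem 3 can be integrated. The same argument applies to $\bar c$, where the sample mean adds $AK^{-1/2}$.
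\end{proof}

\section{Counterexamples}
We now show that $\beta=1$ is the exact boundary, for every $s$ and however weak the selection is.

\begin{thm}
Let $s\ge1$, $0<\beta<s$, $0<\kappa<1$ and $u\ne1/2$. Consider the populations with uniform $X$, standard normal errors and no $W$ that satisfy Assumptions 1, 2 and 4.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Let $\beta<1$. For large enough $B$ and $L$, two such populations have different values of $E\tau(u)$ but the same distribution of $O$, and hence of the data for all $K$ and $m$. In one of them $C$ is independent of $G$.
\item Let $1\le\beta<\beta_2$. For large enough $B$, $L$ and $Km$, every estimator of $E\tau(u)$ has worst-case mean absolute error at least a positive constant times $(Km)^{-(\beta_2-1)/(2s+1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
We hide a kink in a random curve of smoothness about $\beta$. We then raise the smoothness to $s$ by integrating the untreated curve from the left and the treated curve from the right, which does not change what a threshold conceals.

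\emph{The first population.} Let $\nu=s-\beta$, and in (a) fix $\beta_2\in(\beta,1)$. Choose $\beta_1\in(\beta,\beta_2)$ such that neither $\beta_1$ nor $\beta_1+\nu$ is an integer. Take compactly supported orthonormal wavelets with more than $\beta_2$ continuous derivatives and at least two vanishing moments (Daubechies, 1992). Let $w_n$ run over the scaling functions and wavelets whose supports meet $\X$, normalized in the supremum norm. Let $i_n\ge0$ be the level of $w_n$.

Let $\zeta$ and the $\xi_n$ be independent with density $e^{-|z|}/2$, and let $C$ be uniform and independent of them. Put
\[
\gamma_0=\sum_n2^{-i_n\beta_2}\xi_nw_n,\qquad\gamma_1=\gamma_0+\zeta .
\]
Fix a smooth $\chi$ that equals one on $[0,1]$ and has compact support in $(-1,2)$. Define
\begin{equation}\label{eq:frac}
g_0=\mathcal I_-^\nu(\chi\gamma_0),\quad g_1=\mathcal I_+^\nu(\chi\gamma_1),\quad\text{where}\quad\mathcal I_\pm^\nu g(x)=\int_0^\infty\frac{y^{\nu-1}}{\Gamma(\nu)}g(x\pm y)\,dy .
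\end{equation}
The Hardy--Littlewood theorem states that $\|\mathcal I_\pm^\nu g\|_{\beta_1+\nu}\le A\|g\|_{\beta_1}$ on $\X$ when $g$ is supported in $(-1,2)$ and neither exponent is an integer (Samko et al., 1993, Section 3.1). Also
\[
\|\gamma_0\|_{\beta_1}\le A\sum_{i\ge0}2^{-i(\beta_2-\beta_1)}\max_{n:\,i_n=i}|\xi_n|,
\]
and the $i$th maximum has $L^4$ norm $O(i+1)$. Hence Assumption 1 holds.

\emph{The second population.} Expand $(x-c)_+=\sum_nk_n(c)w_n(x)$ on $\X$. Because of the vanishing moments, a wavelet has a nonzero coefficient only if its support contains $c$. Thus at most $A$ coefficients per level are nonzero, and $|k_n(c)|\le A2^{-i_n}$. Fix $i_*\le\infty$ and put $h=2^{-i_*}$. Let $R_c$ be the part of the expansion with $i_n>i_*$. It is bounded by $Ah$ and supported within $Ah$ of $c$.

For $0<\delta\le1$, set
\[
\zeta^\dagger=\zeta-\delta C,\qquad\xi_n^\dagger=\xi_n-\delta\,2^{i_n\beta_2}k_n(C)1(i_n\le i_*).
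\]
Build $\gamma_0^\dagger$ from the $\xi_n^\dagger$, let $\gamma_1^\dagger(x)=\gamma_0^\dagger(x)+\zeta^\dagger+\delta x$, and define $G^\dagger$ by (\ref{eq:frac}). This type is a function of $(\zeta^\dagger,\xi^\dagger)$ alone.

Given $C$, the coefficients have been shifted by a vector of $\ell^1$ norm at most
\[
\eta=A\delta\sum_{0\le i\le i_*}2^{i(\beta_2-1)} .
\]
Their conditional distribution therefore has a density in $[e^{-\eta},e^\eta]$ relative to the unshifted one. By Bayes' rule, $p(c\mid G^\dagger)\in[e^{-2\eta},e^{2\eta}]$. Assumptions 1 and 2 hold in the second population when $\eta$ is small.

\emph{Assumption 4.} Fix $c$ and let $\sigma=\lambda^{1/(2s+1)}$. Take $\varphi\in C_c^\infty(-1,0)$ with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. With $l=\lfloor\nu\rfloor+1$, let $\tilde\varphi=(-1)^l\mathcal I_+^{l-\nu}\varphi^{(l)}$. This function is bounded, vanishes on $[0,\infty)$ and is $O(|x|^{-\nu-1})$, so it is square integrable. Fubini's theorem and integration by parts give $\int\tilde\varphi\,\mathcal I_-^\nu g=\int\varphi g$ for continuous $g$ with compact support.

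For $y\le c$, apply the weight $\sigma^{-1-\nu}\tilde\varphi((x-y)/\sigma)$ to $\mu_c$. The result is a kernel average of $\chi\gamma_0$ near $y$. It estimates $(\chi\gamma_0)(y)$ with root mean squared error $A\sigma^\beta$, and the weight has norm at most $A\sigma^{-\nu-1/2}$. By symmetry, the same holds for $(\chi\gamma_1)(y)$ when $y\ge c$.

The difference of these rules at $y=c$ estimates $\zeta$. Since $\gamma_1-\gamma_0=\zeta$, we obtain linear rules with the same bounds for both curves at every $y$. This also works in the second population, where the term $\delta x$ is known and enters the intercept. By (\ref{eq:frac}), $\tau(u)$ is an integral of the two curves against integrable kernels. Minkowski's inequality gives, in both populations,
\[
\rho(\lambda)\le A(\sigma^{2\beta}+\lambda\sigma^{-2\nu-1})\le A\lambda^{2\beta/(2s+1)},
\]
uniformly in $\delta$ and $i_*$ subject to $\eta\le1$.

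\emph{Comparison.} By construction,
\[
\gamma_0^\dagger-\gamma_0=-\delta(x-C)_++\delta R_C,\qquad\gamma_1^\dagger-\gamma_1=-\delta(C-x)_++\delta R_C .
\]
The first kink does not affect $g_0$ to the left of $C$, and the second does not affect $g_1$ to the right of $C$. The remainder $R_C$ changes $\mu_C$ by at most $A\delta h^{1+\nu}$, and only within $Ah$ of $C$. Consequently
\[
\|\mu_C^\dagger-\mu_C\|^2\le A\delta^2h^{2\nu+3},\qquad E\tau^\dagger(u)-E\tau(u)=\delta\,\frac{u^{\nu+2}-(1-u)^{\nu+2}}{\Gamma(\nu+3)}+O(\delta h).
\]

For (a), take $i_*=\infty$, so that $h=0$. Since $\beta_2<1$, a small $\delta>0$ makes $\eta$ small.

For (b), take $h\asymp(Km)^{-1/(2s+1)}$ and $\delta=\delta_0h^{\beta_2-1}$, so that $\eta\le A\delta_0$. By convexity, the Kullback--Leibler divergence between the two samples is at most $AKm\delta^2h^{2\nu+3}\le A\delta_0^2$. For small $\delta_0$ the total variation distance is at most $1/2$, while the two targets differ by a constant multiple of $\delta$. The two-point bound proves (b).
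\end{proof}

When $s>1$, part (b) shows that no polynomial rate holds uniformly at $\beta=1$, although the effect is identified there. For $1<\beta<s$, known densities and fixed $m\ge2$, the best exponent of $K$ for the population effect lies between $(\beta-1)/(4s+8)$ and $(\beta-1)/(2s+1)$. These differ by a factor of at most four.

\section{Discussion}
When thresholds vary across groups with overlap, extrapolation requires neither ignorability nor a specified model. It is enough that a model exists under which one group could be extrapolated at the rate $m^{-1/(2s+1)}$, and no smaller exponent is enough.

The result has limits. Point identification needs thresholds that fill an interval, so it does not replace an explicit assumption when there are only two groups. Overlap concerns unobserved curves and remains an assumption. The policy interpretation also requires that moving a threshold does not change behavior, which can fail (Imai et al., 2026).

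Several questions remain open. We have not determined the exact exponent in $K$, and the number of groups that our bounds require is large. For nonlinear models we prove consistency without a rate, and the estimator of Section 3.1 is not designed for computation. We have not studied either estimator numerically, and we have not treated fuzzy designs.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem 3: the error of the chained ridge estimator}
We may assume $Kh^{4s+7}\ge1$, since otherwise the probability bound is vacuous.

\emph{Step 1: estimates within a group.} We claim that, for either half and all $v\in\Hs$,
\begin{equation}\label{eq:mom}
\|E_*\hat S-S\|^2\le AN^2\lambda,\quad E_*\ip{v}{\hat S-S}^2\le AN^2\lambda'\|v\|^2,\quad E_*\|\hat S\|^2\le AN^2D .
\end{equation}
Every bin outside $I_{j(C)}$ lies on one side of $C$. On such a bin, $\mu_C$ is a polynomial of degree at most $\ell$ plus a remainder bounded by $ND^{-s}\le N\lambda^{1/2}$.

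In case (I), $E_*\hat S$ is the orthogonal projection of $S$ on the piecewise polynomials, and ${\rm Var}_*\ip{v}{\hat S}\le AN^2\|v\|^2/m$. This gives the first two bounds.

In case (II), each Gram matrix is an average of $\lfloor m/2\rfloor$ independent positive semidefinite matrices with norm at most $AD$ and mean at least $I/B$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its smallest eigenvalue is below $1/(2B)$ with probability at most $(\ell+1)e^{-m/(AD)}$. Since $D\le m/\log^2m$ and $\lambda\ge D^{-2s}$, the probability that some bin is discarded is at most $A\lambda$. Discarded bins contribute at most $AN$ to the norm of the error.

Given the $X_i$, the variance of $\ip{v}{\hat S}$ is at most $A\|v\|^2/m$. Least squares reproduces polynomials and is a contraction in the empirical norm. On the retained bins that norm dominates a constant times the $L^2$ norm of a piecewise polynomial. Hence the conditional bias on these bins has norm at most $AN\lambda^{1/2}$, and the first two bounds follow again.

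In both cases, the third bound follows by summing the second over the $O(D)$ basis functions.

\emph{Step 2: comparison of norms.} Let $M_j=h^{-1}E[1(C\in I_j)\,S\otimes S]$, and define $\bar M_j$ in the same way with $E_*\hat S$ in place of $S$. By (\ref{eq:mom}) and (\ref{eq:overlap}),
\[
\big|\,\|v\|_{\bar M_j}-\|v\|_{M_j}\big|\le A\lambda^{1/2}\|v\| .
\]
The halves are independent given the group, so the operator whose positive part is $\hat M_j$ has mean $\bar M_j$. Taking the positive part is the Hilbert--Schmidt projection on a convex cone that contains $\bar M_j$. Therefore
\[
E\|\hat M_j-\bar M_j\|^2_{\rm HS}\le\frac{E[1(C\in I_j)(E_*\|\hat S\|^2)^2]}{Kh^2}\le\frac{AD^2}{Kh}.
\]
Let $\Omega=\{\max_j\|\hat M_j-\bar M_j\|_{\rm HS}\le\lambda\}$. Its complement has probability at most $AD^2/(Kh^2\lambda^2)\le A/(Kh^{4s+7})$. On $\Omega$, for all $j$ and $v$,
\begin{equation}\label{eq:equiv}
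A^{-1}\big(\|v\|_{M_j}^2+\lambda\|v\|^2\big)\le\|v\|_{\hat M_j}^2+\lambda\|v\|^2\le A\big(\|v\|_{M_j}^2+\lambda\|v\|^2\big).
\end{equation}
Let $Q$ be the criterion (\ref{eq:Q}) with $M_j$ in place of $\hat M_j$. Then $Q/A\le\hat Q\le AQ$. From now on we fix a training sample in $\Omega$.

\emph{Step 3: discarding the window.} Define an operator $\mathcal T_j$ on $L^2(\X)$ that leaves a function unchanged outside $[x_j-h,x_j+h]$. On the left half of this window, it substitutes the continuation of the degree-$\ell$ polynomial fit on $[x_j-2h,x_j-h]$. On the right half, it uses the fit on $[x_j+h,x_j+2h]$. By scaling and Taylor's theorem,
\[
\|\mathcal T_j\|\le A,\qquad\|\mathcal T_j\mu_{x_j}-\mu_{x_j}\|\le AN\lambda^{1/2}.
\]
The operator annihilates functions supported in the window, so $\mathcal T_j^*\psi$ vanishes there.

For $z\ge\lambda$, let $(b,\psi)$ attain the minimum in the definition of $\rho(z)$ at $c=x_j$. Then $v_j^z=(b,\mathcal T_j^*\psi)$ belongs to $\Hs_j$, and its rule $F_j^z$ satisfies
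\begin{equation}\label{eq:window}
E(F_j^z-t)^2+z\|v_j^z\|^2\le A\rho(z).
\end{equation}

\emph{Step 4: the fitted chain.} Let $v_j\in\Hs_j$ for all $j$. If $C\in I_j$, then $\ip{v_j}{S}=F_j$ and $\ip{v_{j-1}}{S}=F_{j-1}$. By (\ref{eq:overlap}),
\begin{equation}\label{eq:link}
\kappa E(F_j-F_{j-1})^2\le\|v_j-v_{j-1}\|^2_{M_j}\le\kappa^{-1}E(F_j-F_{j-1})^2 .
\end{equation}
The choice $v_{j(u)}=v^\circ$, with $v_j=v_j^\lambda$ for all other $j$, is feasible. By (\ref{eq:anchor}), (\ref{eq:window}) and (\ref{eq:link}), it has $Q(v)\le A\{J\rho(\lambda)+h^{2s}\}$. Since $\hat Q(\hat v)\le\hat Q(v)\le AQ(v)$, this proves (\ref{eq:cert}).

Let $\hat F_j$ be the rule of $\hat v_j$. Telescoping from $j(u)$ and using (\ref{eq:link}) and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:tele}
\big\|\max_j|\hat F_j-t|\,\big\|_{L^2(P)}\le Ah^s+\{JQ(\hat v)/\kappa\}^{1/2}\le A\hat\varepsilon .
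\end{equation}
The definition of $\hat\varepsilon$ also gives $\lambda\sum_j\|\hat v_j\|^2\le\hat\varepsilon^2$.

\emph{Step 5: the population effect.} For an evaluation group with $C\in I_j$,
\[
\ip{\hat v_j}{\hat S^1}=t+(\hat F_j-t)+\ip{\hat v_j}{\hat S^1-S}.
\]
By (\ref{eq:tele}), (\ref{eq:mom}) and (\ref{eq:overlap}), the bias of $\hat\theta$ is at most
\[
A\hat\varepsilon+A\Big(\lambda h\sum_j\|\hat v_j\|^2\Big)^{1/2}\le A\hat\varepsilon .
\]
Its variance is at most $AK^{-1}(1+\hat\varepsilon^2+\hat\varepsilon^2/\lambda)$. This is at most $A\hat\varepsilon^2$, because $K^{-1}\le\lambda\le\hat\varepsilon^2$. Thus (\ref{eq:pop}) holds.

\emph{Step 6: the group effect.} Compare $\tilde v_j$ with $v_j^{\lambda'}$. By (\ref{eq:equiv}), (\ref{eq:overlap}), (\ref{eq:window}) and (\ref{eq:tele}),
\begin{align*}
\|\tilde v_j-\hat v_j\|^2_{\hat M_j}+\lambda'\|\tilde v_j\|^2
&\le A\big\{E(F_j^{\lambda'}-\hat F_j)^2+\lambda\|\hat v_j\|^2+\lambda'\|v_j^{\lambda'}\|^2\big\}\\
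&\le A\{\rho(\lambda')+\hat\varepsilon^2\}.
\end{align*}
By (\ref{eq:equiv}) again, the same bound holds with $M_j$ in place of $\hat M_j$. For $C\in I_j$,
\[
\tilde\tau(u)-t=\ip{\tilde v_j}{\hat S^1-S}+\ip{\tilde v_j-\hat v_j}{S}+(\hat F_j-t).
\]
Hence the mean squared error is at most
\[
Ah\sum_{j=1}^J\big\{\lambda'\|\tilde v_j\|^2+\|\tilde v_j-\hat v_j\|^2_{M_j}\big\}+A\hat\varepsilon^2\le A\{\rho(\lambda')+\hat\varepsilon^2\},
\]
which is (\ref{eq:grp}).

Finally, Assumption 4 gives $h^{-2}\rho(\lambda)\le Lh^{2\beta-2}$ and $\rho(\lambda')\le L\{h^{2\beta}+m^{-2\beta/(2s+1)}\}$. Since $\beta\le s+1/2$, we also have $h^{2s-1}\le h^{2\beta-2}$. Together with $J\le K^{1/(4s+8)}$, these inequalities give the remaining statements. \qed

\end{document}
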